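\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\iid}{\stackrel{\mathrm{i.i.d.}}{\sim}}

\title{The Optimal Rate of Class-prior Estimation in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately an efficient algorithm can estimate the class prior from $n$ positive and $n$ unlabeled samples, when a linear model with $b$ basis functions separates the classes. With unlimited computation, the error is $O(1/\sqrt n+(b\log n)/n)$. We prove that, under subexponential hardness of learning with errors, no polynomial-time estimator improves on $\sqrt{b/n}$ by a power of $n$. We also attain $\sqrt{b/n}$ up to logarithmic factors, for arbitrary distributions, by reweighting the penalized $L_1$-distance. Accuracy $\epsilon$ thus takes about $b/\epsilon^2$ samples in polynomial time, although about $b/\epsilon+1/\epsilon^2$ samples determine the answer. The same reduction shows that the known sample size $\widetilde O(\gamma^{-2}\epsilon^{-2})$ for learning $\gamma$-margin halfspaces under random label noise is optimal among efficient learners, up to an arbitrarily small power.
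\end{abstract}

\section{Introduction}

A learner receives two independent samples,
\[
\mathcal X=\{x_i\}_{i=1}^n\iid P,\qquad
\mathcal X'=\{x'_j\}_{j=1}^n\iid U=\pi P+(1-\pi)N,
\]
where $P$ and $N$ are the distributions of the positive and negative classes. The unknown weight $\pi$ is the \emph{class prior}. Most methods that train a classifier from positive and unlabeled data need it as an input.

\citet{dPNS17} estimate $\pi$ by matching $\theta P$ to $U$ under a penalized $L_1$-distance. They evaluate this distance in its dual form, with a model $\alpha\cdot\varphi(x)$ built from basis functions $\varphi=(\varphi_1,\dots,\varphi_b)$. Their aim is an estimator that is correct, is computationally efficient, and converges at the parametric rate. Their bounds concern the matching criterion, with constants that depend on $b$ and on the regularization. This leaves open how small $|\hat\pi-\pi|$ can be for a rich model, and whether efficiency conflicts with accuracy.

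We show that the two do conflict, and we find the size of the conflict (Table~\ref{tab}). Our main result is a lower bound for all polynomial-time estimators. It holds even if the classes do not overlap and the model separates them. We complement it with an efficient estimator that has the same exponents in $b$ and $n$. When $n=b^2$, for instance, the data determine $\pi$ to about $n^{-1/2}$, while the best efficient rate is $n^{-1/4}$. Finally, we carry the lower bound over to classification, both from positive and unlabeled data and from noisy labels.

\begin{table}[t]
\centering
\caption{Error of class-prior estimation for classes separated by a model with $b$ basis functions. The last row assumes hardness of learning with errors, and holds for every fixed $\zeta\in(0,1/2)$ and $n^\zeta\le b\le n^{1-\zeta}$.}
\label{tab}
\medskip
\begin{tabular}{l||l|l}
Estimator & Error & Result\\ \hline\hline
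Exhaustive search & $O\big(1/\sqrt n+(b\log n)/n\big)$ & Theorem~\ref{thm:stat}\\ \hline
Reweighted penalized $L_1$, polynomial time & $O\big(\sqrt{b/n}\,\log^3 n\big)$ & Theorem~\ref{thm:upper}\\ \hline
Every polynomial-time estimator & at least $n^{-\zeta}\sqrt{b/n}$ & Theorem~\ref{thm:lower}
\end{tabular}
\end{table}

\section{Class-prior estimation with a linear model}

We first fix the setting and then define the efficient estimator. The lower bound in Section~\ref{sec:lower} depends only on Section~\ref{sec:sep}.

\subsection{Separable classes}\label{sec:sep}

We call $(P,N,\pi)$ \emph{separable} if some $\alpha^*\in\R^b$ satisfies
\begin{equation}\label{eq:sep}
\alpha^*\cdot\varphi(x)>0\quad P\text{-a.s.},\qquad
\alpha^*\cdot\varphi(x)<0\quad N\text{-a.s.}
\end{equation}
No margin, norm bound or tail condition is imposed. Algorithms receive the feature vectors $\varphi(x)$ as rational numbers.

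For integrable features, this is a setting in which the penalized $L_1$-distance is exact. Over the full linear model, its population dual form is
\begin{equation}\label{eq:pen}
1-\theta+\sup_\alpha\big\{\theta\,\E_P[\alpha\cdot\varphi]-\E_U[(\alpha\cdot\varphi)_+]\big\},
\qquad a_+=\max(a,0).
\end{equation}
The supremum is zero for $\theta\le\pi$, because $U\ge\pi P$. It is infinite for $\theta>\pi$, as one sees by scaling $\alpha^*$. Hence \eqref{eq:pen} is minimized at $\pi$.

If computation is free, one can simply use
\begin{equation}\label{eq:exh}
\hat\pi_{\rm ex}=\min\Big\{\tfrac1n\#\{j:\alpha\cdot\varphi(x'_j)>0\}\ :\ \alpha\cdot\varphi(x_i)>0\text{ for all }i\Big\}.
\end{equation}

\subsection{Reweighting the penalized $L_1$-distance}

We pool the two samples. For $j=1,\dots,n$, toss a fair coin $z_j\in\{0,1\}$. Put $\varphi_j=\varphi(x_j)$ if $z_j=1$, and $\varphi_j=\varphi(x'_j)$ otherwise. Given the vectors $\varphi_j$, the $z_j$ are independent, with means
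\[
\mu_j=\rho^*\,1[\alpha^*\cdot\varphi_j>0],\qquad \rho^*=1/(1+\pi)\in[1/2,1].
\]
For a candidate $\rho=1/(1+\theta)$ and $a\in\R^n$, let
\[
\Gamma(a;z)=\sum_j\big(z_ja_j-\rho\,(a_j)_+\big).
\]
For binary $z$ we have $\Gamma/\rho=\theta\sum_{z_j=1}a_j-\sum_{z_j=0}(a_j)_+-\sum_{z_j=1}(-a_j)_+$. This is the sample form of the objective in \eqref{eq:pen}, with an added penalty for negative values at labeled points.

A few points may dominate these sums. We prevent this with positive rescalings, which do not change any sign.

\begin{lemma}\label{lem:frame}
For nonempty $A\subseteq\{1,\dots,n\}$, one can find in randomized polynomial time weights $\omega_j\ge0$, supported on $A$ and not all zero, with the following property. The orthogonal projector $\Pi$ onto $W=\{(\omega_j\,\alpha\cdot\varphi_j)_{j\le n}:\alpha\in\R^b\}$ satisfies $\Pi_{jj}\le2b/|A|$ for all $j$.
\end{lemma}

A single reweighting may reveal the class of only a small fraction of the points, all of them perhaps negative. We therefore remove those points and reweight again. Later weights then depend on $z$, and the procedure below keeps this dependence small.

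\subsection{The estimator}\label{sec:alg}

Fix a confidence level $\delta\in(0,1/2)$ and put $L=\lceil C_1\log(n/\delta)\rceil$, where $C_1$ is a large absolute constant. We make one \emph{run} for each $\rho\in\{\frac12+\frac i{2n}:0\le i\le n\}$. At the start of a run, every point $j$ is \emph{open} and has \emph{exposure} $E_j=0$. The run repeats the following round.

\begin{enumerate}
\item If no point is open, the run \emph{succeeds}. Otherwise choose $M\in\{n,n/2,n/4,\dots\}$ so that the number of open points lies in $(M/2,M]$, and set
\[
\kappa=8b/M,\qquad \varepsilon=2^{10}L^2\sqrt\kappa,\qquad \beta=L/\varepsilon .
\]
If $\varepsilon>1/48$, the run also succeeds.
\item Let $A$ be the set of open points with $E_j\le L\kappa$. Compute $W$ and $\Pi$ by Lemma~\ref{lem:frame}.
\item For $t=\kappa/4,\kappa/8,\dots$, down to the first value at most $1/(32M)$, make $2^{11}L\kappa/t$ new \emph{draws} $(i,\sigma)$, defined below. Let $\hat a_j$ and $\hat w_j$ be the averages of $\sigma\Pi_{ij}$ and $\Pi_{ij}^2/\kappa$ over these draws, and let
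\[
S=\{j\in A:\ |\hat a_j|\ge t,\ \hat w_j\le65t\}.
\]
As soon as $|S|\ge1/(32Lt)$, close each $j\in S$ with the label $\sign(\hat a_j)$ and start the next round. If this happens for no $t$, the run \emph{fails}.
\end{enumerate}

To define a draw, write $u(p)_i=p_{i,+}-p_{i,-}$ for a probability vector $p$ on $A\times\{\pm1\}$, and let $H(p)$ be its entropy. Sample a fresh $g\sim\mathcal N(0,I_n)$ and find the $p$ that maximizes
\begin{equation}\label{eq:prog}
\Gamma(u(p);z)+\langle u(p),g\rangle+12\varepsilon\|u(p)\|_1+H(p)/\beta
\qquad\text{subject to }u(p)\in W.
\end{equation}
The objective is concave, since $12\varepsilon\le\rho/2$. Output $(i,\sigma)$ from the equal mixture of $p$ and the uniform distribution on $A\times\{\pm1\}$. Then add $\beta^2\Pi_{ij}^2$ to $E_j$, for every $j$.

The estimate is $\hat\pi=1/\hat\rho-1$, where $\hat\rho$ is the largest candidate whose run succeeds. If no run succeeds, we put $\hat\pi=1$.

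\section{Theoretical analysis}

Section~\ref{sec:upper} bounds the errors of the two estimators. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:class} its consequences for classification. The proofs are collected in Appendix~\ref{app}.

\subsection{Estimation error}\label{sec:upper}

The benchmark follows from a standard counting argument.

\begin{theorem}[Estimation error with unlimited computation]\label{thm:stat}
Under \eqref{eq:sep}, with probability at least $1-\delta$,
\[
|\hat\pi_{\rm ex}-\pi|\le\sqrt{\frac{\log(4/\delta)}{2n}}+\frac{b\log_2(2n+1)+\log_2(2/\delta)}{n}.
\]
\end{theorem}

Once $n$ exceeds $b^2\log^2n$, this is the parametric rate with no dependence on $b$.

The efficient estimator needs two lemmas. The first shows that exposure measures what a draw reveals about $z_j$. The second deduces that the noise $z-\mu$ stays small on every subspace that a run visits.

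\begin{lemma}\label{lem:draw}
In every round, $|A|\ge M/4$, and hence $|\Pi_{ij}|\le\kappa$ and $\sum_j\Pi_{ij}^2\le\kappa$. Given the earlier draws, let $\nu$ and $\nu'$ be the laws of the next draw under two binary vectors $z,z'$ that differ only at $j$. Then, for $1\le\lambda\le1/(L\sqrt\kappa)$,
\[
\E_{(i,\sigma)\sim\nu}\Big[\big(\nu(i,\sigma)/\nu'(i,\sigma)\big)^\lambda\exp(-60\lambda^2\beta^2\Pi_{ij}^2)\Big]\le1 .
\]
\end{lemma}

\begin{lemma}\label{lem:dev}
With probability at least $1-\delta/4$, in every round of every run,
$|\langle a,z-\mu\rangle|\le\varepsilon\|a\|_1$ for all $a\in W$.
\end{lemma}

\begin{theorem}[Estimation error in polynomial time]\label{thm:upper}
The estimator of Section~\ref{sec:alg} can be implemented in polynomial time. Under \eqref{eq:sep}, with probability at least $1-\delta$,
\[
|\hat\pi-\pi|\le C\sqrt{b/n}\;\log^3(n/\delta),
\]
where $C$ is an absolute constant.
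\end{theorem}

\subsection{Computational lower bound}\label{sec:lower}

We now show that the gap between Theorems~\ref{thm:stat} and~\ref{thm:upper} cannot be closed. The auxiliary symbols of Section~\ref{sec:alg} are not needed here, and some letters are reused.

The hardness comes from \emph{learning with errors} (LWE). For a dimension $k$, let $q$ be the least prime with $q\ge k^2$. An LWE sample with secret $s\in\F^k$ is a pair $(w,\,w\cdot s+e)$. Here $w$ is uniform in $\F^k$, and $e$ is a centered Gaussian of standard deviation $k$, rounded and reduced modulo $q$.

\begin{assumption}\label{as:lwe}
For every constant $C$ and all large $k$, no circuit of size $2^{C\sqrt k\log k}$ distinguishes independent LWE samples with a common uniform secret from independent uniform pairs with advantage $2^{-C\sqrt k\log k}$.
\end{assumption}

The best known attacks for these parameters take time $2^{\Omega(k)}$, and \citet{Reg09} relates the problem to worst-case lattice problems. Some assumption is unavoidable, since \eqref{eq:exh} is computable in polynomial time if $\mathrm{P}=\mathrm{NP}$.

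\begin{theorem}[Lower bound for polynomial-time estimators]\label{thm:lower}
Suppose that Assumption~\ref{as:lwe} holds. Fix $\zeta\in(0,1/2)$ and a randomized polynomial-time estimator $\tilde\pi$. For all large $n$ and all $b$ with $n^\zeta\le b\le n^{1-\zeta}$, there is a separable instance on which
\[
\Pr\Big(|\tilde\pi-\pi|\ge n^{-\zeta}\sqrt{b/n}\Big)\ge\tfrac12-o(1).
\]
The map $\varphi$ is known and takes values in $\{0,1\}^b$. The bound remains true if the estimator is given any polynomial number of positive samples.
\end{theorem}

The rest of this subsection describes the hard instances.

\paragraph{Parameters.}
Let $D=\lceil4/\zeta\rceil$. For an integer $\ell$, put $k=\ell^2-1$ and let $q$ be the corresponding prime. Take the largest $\ell$ with $q^{\ell+1}\le n^{\zeta/(16D)}$, and the smallest $r$ with $q^r\ge n^{\zeta/2}\sqrt{n/b}$. Then $\ell\log\ell=\Theta(\log n)$ and $r=\Theta(\ell)$, while $q$ and $2^r$ are $n^{o(1)}$. In particular, every polynomial in $n$ is $2^{O(\sqrt k\log k)}$.

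Write $\wt(T)$ for the number of nonzero entries of $T\in\F^r$, and set
\[
\cT=\{T:\wt(T)\ge\ell\},\qquad V=\#\{T:0<\wt(T)<\ell\},\qquad
B=\big\lfloor(b-1)/(rq^{\ell+1})^D\big\rfloor .
\]
Since $V\le2^rq^\ell$, for large $n$ we have
\begin{equation}\label{eq:par}
V\le n^{\zeta/8}\le q^r/2,\qquad b\,n^{-\zeta/4}\le B\le b,\qquad \ell<r\le q/\ell .
\end{equation}
Split an $\ell^2\times r\ell$ Vandermonde matrix over $\F$, with distinct nodes, into blocks $G_1,\dots,G_r$ of $\ell$ columns each. The columns of any $\ell$ blocks span $\F^{\ell^2}$.

\paragraph{Records.}
A \emph{record} is a list $x=((a_1,c_1),\dots,(a_r,c_r))\in(\F^\ell\times\F)^r$. A \emph{key} is a pair $(s,t)\in\F^{\ell^2}\times\F^r$. The \emph{residual} $v\in\F^r$ of a record under a key is given by
\[
v_l=c_l-(G_la_l)\cdot s-t_l .
\]
A record can be read as $r$ guesses at entries of a hidden table, and $v=0$ says that all of them are right.

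All densities below are relative to the uniform distribution on records, under which $v$ is uniform. Fix a nontrivial additive character $\chi$ of $\F$, and define the real functions
\[
h=\frac1{|\cT|}\sum_{T\in\cT}\chi(T\cdot v),\qquad
\psi=\sum_{0<\wt(T)<\ell}\chi(T\cdot v).
\]
Orthogonality of characters gives
\begin{equation}\label{eq:four}
q^r1[v=0]=1+\psi+|\cT|\,h,\qquad \E h=\E\psi=0,\qquad \E\psi^2=V .
\end{equation}
Moreover $|h|\le1$, and $h=1$ when $v=0$. So $1-h$ is a density that vanishes on $\{v=0\}$. The next lemma says that it looks uniform to an efficient observer, even one who knows a linear function of $s$.

\begin{lemma}\label{lem:prg}
Suppose that Assumption~\ref{as:lwe} holds, and fix a polynomial size bound. Let $\cA$ be a Boolean circuit within that bound whose input is $m$ records. Uniformly in $\cA$, $\lambda_1,\dots,\lambda_m\in[0,1]$, $f\in\F^{\ell^2}$ and $t\in\F^r$,
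\[
\bigg|\E_s\,\chi(f\cdot s)\;\E_{x_1,\dots,x_m}\Big[\cA(x_1,\dots,x_m)\Big(\prod_{i=1}^m(1-\lambda_ih(x_i))-1\Big)\Big]\bigg|\le n^{-\omega(1)},
\]
where $s$ and the $x_i$ are independent and uniform.
\end{lemma}

\paragraph{Instances.}
Fix $u^0,u^1\in[1/4,1/2]^D$ such that
\begin{equation}\label{eq:mom}
\sum_ju^0_j>\sum_ju^1_j,\qquad \sum_j(u^0_j)^d=\sum_j(u^1_j)^d\quad(d=2,\dots,D).
\end{equation}
They exist by the inverse function theorem. Indeed, the first $D$ power sums have an invertible Jacobian, of Vandermonde type, wherever the coordinates are distinct.

For $\iota\in\{0,1\}$, \emph{ensemble} $\iota$ is the following random instance. Each \emph{group} $i\le B$ independently receives $D$ independent uniform keys and a uniformly random ordering $p_{i1},\dots,p_{iD}$ of the numbers $q^{-r}u^\iota_j$. A data point consists of a uniform group $i$ and $D$ conditionally independent records. The $j$-th record uses the $j$-th key of the group, and its density is
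\begin{equation}\label{eq:inst}
1-h\quad\text{under }P,\qquad\qquad
(1-p_{ij})(1-h)+p_{ij}\,q^r1[v=0]\quad\text{under }U .
\end{equation}
Let $v^1,\dots,v^D$ be the residuals of the point. Expanding the product over $j$ gives
\[
U=\pi_\iota P+(1-\pi_\iota)N,\qquad \pi_\iota=\prod_j(1-q^{-r}u^\iota_j).
\]
Under $P$ every $v^j$ is nonzero, and under $N$ at least one is zero. By \eqref{eq:mom},
\begin{equation}\label{eq:gap}
\pi_1-\pi_0=\Theta(q^{-r})=n^{-\zeta/2-o(1)}\sqrt{b/n}.
\end{equation}

For every group $i$ and all triples $(l_j,a^j,c^j)$, $j\le D$, we take one basis function. It indicates that the point is in group $i$ and that, for each $j$, pair number $l_j$ of record $j$ equals $(a^j,c^j)$. We add the constant function, which makes $B(rq^{\ell+1})^D+1\le b$ functions, and pad with zeros. The function
\[
\prod_{j}\wt(v^j)-\tfrac12=\sum_{l_1,\dots,l_D}\prod_j1[v^j_{l_j}\ne0]-\tfrac12
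\]
is a linear combination of them with coefficients in $\{0,1,-\frac12\}$, and it satisfies \eqref{eq:sep}. Each feature vector has exactly $r^D+1$ ones. The instances therefore have margin
\begin{equation}\label{eq:margin}
\min_x\frac{|\alpha^*\cdot\varphi(x)|}{\|\alpha^*\|_2\|\varphi(x)\|_2}\ge\frac1{2\sqrt{b(r^D+1)}}=b^{-1/2}(\log n)^{-O(1)} .
\end{equation}

\begin{lemma}\label{lem:ind}
Suppose that Assumption~\ref{as:lwe} holds. A polynomial-size circuit that sees $n$ unlabeled samples and polynomially many positive samples distinguishes the two ensembles with advantage $o(1)$.
\end{lemma}

The idea is the following. By \eqref{eq:four} and Lemma~\ref{lem:prg}, an efficient observer sees the unlabeled density in \eqref{eq:inst} only through the term $p_{ij}\psi$. Each group has too few samples to reveal this term, so the observer must combine evidence across groups. Since $\psi$ averages to zero over the key, only the second and higher powers of the $p_{ij}$ accumulate. These agree in the two ensembles up to order $D$, whereas the class prior depends on the first powers.

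\subsection{Consequences for classification}\label{sec:class}

A classifier that is accurate enough reveals the class prior. This gives the following bound.

\begin{corollary}[Lower bound for polynomial-time learners]\label{cor}
Suppose that Assumption~\ref{as:lwe} holds, and fix $\zeta,\eta\in(0,1/2)$. Consider a polynomial-time learner that may output any efficiently computable classifier. For large $n$ and $n^\zeta\le b\le n^{1-\zeta}$, it cannot guarantee misclassification rate $\epsilon=n^{-\zeta}\sqrt{b/n}$ with probability $2/3$ on separable instances, from either
\begin{enumerate}
\item[(a)] $n$ positive samples, $n$ unlabeled samples and the true value of $\pi$; or
\item[(b)] $n$ labeled samples whose labels are flipped independently with probability $\eta$.
\end{enumerate}
The rate is measured against the true classes. The statement holds even for instances with margin $\gamma\ge b^{-1/2}(\log n)^{-O(1)}$.
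\end{corollary}

For $\gamma=b^{-1/2}(\log n)^{-O(1)}$ we have $(\gamma\epsilon)^{-2}=n^{1+2\zeta+o(1)}$, and $\zeta$ is arbitrary. Part (b) therefore matches, up to an arbitrarily small power, the $\widetilde O(\gamma^{-2}\epsilon^{-2})$ samples used by known efficient learners. Such learners exist for random noise \citep{DDKWZ23a} and for the more general Massart noise \citep{DZ24,CKST24}.

\section{Related work}

\citet{BLS10} showed that the class prior can be estimated consistently under an irreducibility condition, though at no uniform rate. \citet{Sco15} obtained rates when a set from a VC class contains only positives, by optimizing over the class. The efficient estimator of \citet{RST16} has guarantees in terms of the norm and margin of a separating function. That of \citet{GWSBL21} starts from a classifier whose top scores are nearly pure. Constrained minimization as in \eqref{eq:exh} was analyzed by \citet{LLYL02}. For separable classes, statistical query simulation \citep{Den98,BFKV98} gives polynomial time with a polynomial sample size. We know of no earlier computational lower bound on the rate of class-prior estimation in this setting.

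The closest lower bounds concern halfspaces with random label noise. \citet{DDKWZ23a,DDKWZ23b} showed that statistical query algorithms and low-degree tests need order $\epsilon^{-2}$ samples. As summarized by \citet{DZ24}, who ask for the optimal sample size of efficient learners, the resulting bound is $\Omega(\gamma^{-1}\epsilon^{-2}+\gamma^{-2}\epsilon^{-1})$. Corollary~\ref{cor} raises it to nearly $\gamma^{-2}\epsilon^{-2}$ and covers all polynomial-time learners.

Gaps between efficient and unrestricted sample sizes were derived from cryptography by \citet{DGR99} and \citet{Ser00}, and from average-case conjectures by \citet{BR13} and \citet{DLS13}. LWE has been used to show that noisy halfspaces cannot be learned to optimal error \citep{DKMR22,Tie23}. Those problems stay hard with any polynomial number of samples. Ours becomes easy at $\widetilde O(b/\epsilon^2)$ samples, so its instances cannot be pseudorandom outright.

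Several ingredients of the proofs are borrowed. Planted distributions with uniform low-order marginals are familiar from constraint satisfaction \citep{FPV15}. Rewriting a dense noisy equation as a sparse one is the idea behind the reduction of \citet{BBTV25}. Moment matching for nonsmooth functionals goes back to \citet{LNS99}. Repeated Forster transforms were applied to noisy halfspaces by \citet{DKT21}, and bounded leverage is the usual route to $\ell_1$ concentration \citep{CP15}. The exposure argument adapts the use of privacy in adaptive data analysis \citep{DFHPRR15,JLNRSS20}, with charges to individual points as in \citet{GLMRT10} and \citet{FZ21}.

\section{Conclusion}

We studied class-prior estimation for classes separated by a linear model. Under the LWE assumption, the best rate in polynomial time is $\sqrt{b/n}$, which is polynomially slower than the data allow, and a reweighted penalized $L_1$ criterion attains it. The lower bound applies to every model of overlapping classes that contains the separable case, whereas our upper bound needs separability. The two bounds meet only up to an arbitrarily small power of $n$, and only when $n^\zeta\le b\le n^{1-\zeta}$. The estimator was designed for the proof. Its constants are large, and we have not tested it experimentally.

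\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:frame}}

We use Theorem~1.5 of \citet{DTK23}. Given $m$ nonzero vectors in $\R^d$, a randomized polynomial-time algorithm finds, with high probability, one of the following:
\begin{itemize}
\item a proper subspace, of some dimension $d'$, containing more than $md'/d$ of the vectors;
\item an invertible $F$ such that the unit vectors $Fx/\|Fx\|_2$ have second-moment matrix between $\frac3{4d}I$ and $\frac5{4d}I$.
\end{itemize}
Either outcome can be checked, so we repeat the algorithm if it errs.

The $\varphi_j$ are nonzero by \eqref{eq:sep}. Apply the algorithm to $(\varphi_j)_{j\in A}$, and recurse whenever a subspace is returned. We end with a subspace of some dimension $b'$ that contains $m'\ge|A|b'/b$ of the vectors, and with a map $F$ on it. Put $\omega_j=1/\|F\varphi_j\|_2$ for these vectors and $\omega_j=0$ otherwise. With $f_j=\omega_jF\varphi_j$,
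\[
\Pi_{jj}=f_j^\top\Big(\sum_if_if_i^\top\Big)^{-1}f_j\le\frac{4b'}{3m'}\le\frac{4b}{3|A|}.
\]
Rounding the weights to rationals within one percent keeps this below $2b/|A|$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

Let $n_+\le n$ be the number of positives in $\mathcal X'$. Since $\alpha^*$ is feasible, $n\hat\pi_{\rm ex}\le n_+$. Condition on $n_+$ and on the $n+n_+$ positive points, listed in random order. Those that belong to $\mathcal X'$ form a uniform subset of size $n_+$. A fixed set of $m$ points is therefore contained in $\mathcal X'$ with probability at most $2^{-m}$.

By Sauer's lemma, the sets $\{\alpha\cdot\varphi\le0\}$ cut out at most $(2n+1)^b$ subsets. So, with probability at least $1-\delta/2$, no feasible $\alpha$ excludes more than $b\log_2(2n+1)+\log_2(2/\delta)$ positives. Hoeffding's inequality for $n_+/n$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:draw}}

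\paragraph{Step 1.}
We prove the first claim by induction on the rounds. If $|A|\ge M/4$, then $\sum_j\Pi_{ij}^2=\Pi_{ii}\le\kappa$ and $|\Pi_{ij}|\le(\Pi_{ii}\Pi_{jj})^{1/2}\le\kappa$. One draw then adds at most $\beta^2\kappa=2^{-20}L^{-2}$ to the total exposure. A round that closes $S$ at level $t$ makes at most $2^{12}L\kappa/t\le2^{17}L^2\kappa|S|$ draws, and so adds at most $\kappa|S|/8$.

The completed rounds with a given $M$ thus add at most $\kappa M/8=b$. There are at most $L$ values of $M$. At the start of the next round, at most $Lb/(L\kappa)=M/8$ points have $E_j>L\kappa$, and again $|A|\ge M/4$.

\paragraph{Step 2.}
Fix $g$, and let $p,p'$ maximize \eqref{eq:prog} for $z,z'$. Both have full support, because the uniform vector is feasible and the entropy has infinite slope at zero. The objective is a concave function plus $H/\beta$. First-order optimality therefore shows that, for $z$, its value at $p$ exceeds its value at $p'$ by at least $\mathrm{KL}(p'\|p)/\beta$. Add the corresponding inequality for $z'$, and use $u=\Pi u$ on $W$:
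\[
\frac{\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|p')}{\beta}\le|u(p)_j-u(p')_j|\le\sum_{i,\sigma}|p_{i\sigma}-p'_{i\sigma}|\,|\Pi_{ij}| .
\]
Let $\Delta(p,p')=\sum(p-p')^2/(p+p')$. Since $(x-y)\log(x/y)\ge2(x-y)^2/(x+y)$, the left side is at least $2\Delta(p,p')/\beta$. The Cauchy--Schwarz inequality now gives $\Delta(p,p')\le\frac14\beta^2\sum(p+p')\Pi_{ij}^2$. As $\Delta$ is jointly convex, averaging over $g$ and mixing with the uniform distribution yield
\begin{equation}\label{eq:tri}
\Delta(\nu,\nu')\le\tfrac14\beta^2\sum_{i,\sigma}\big(\nu(i,\sigma)+\nu'(i,\sigma)\big)\Pi_{ij}^2 .
\end{equation}

\paragraph{Step 3.}
A draw depends on $(z,g)$ only through $\Pi(z+g)$. Changing $z_j$ shifts this standard Gaussian vector in $W$ by a vector of squared length at most $\kappa$. For $m>1$, a change of measure and H\"older's inequality give $\nu'\le\nu^{1-1/m}e^{m\kappa/2}$ at every outcome. Also $\nu\ge1/(4n)$. Take $m=\sqrt{2\log(4n)/\kappa}$ and use symmetry. The ratio $X=\nu/\nu'$ then satisfies $|\log X|\le\sqrt{\kappa L}$, and hence $(\lambda+1)|\log X|\le1$.

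By Taylor's theorem, $X^{\lambda+1}\le1+(\lambda+1)(X-1)+e\lambda^2(X-1)^2$. Together with \eqref{eq:tri},
\[
\E_\nu X^\lambda=\E_{\nu'}X^{\lambda+1}\le1+e(1+e)\lambda^2\Delta(\nu,\nu')\le1+10\lambda^2\beta^2\,\E_\nu\Pi_{ij}^2 .
\]
The quantity $c=60\lambda^2\beta^2\Pi_{ij}^2$ is at most one, so $e^{-c}\le1-c/2$. Since $X^\lambda\ge1/e$, we obtain $\E_\nu[X^\lambda e^{-c}]\le\E_\nu X^\lambda-\E_\nu c/(2e)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

Condition on the vectors $\varphi_j$ and on the randomness used in Lemma~\ref{lem:frame}. Fix a run, a round number and a value $M$ with $\varepsilon\le1/48$, and put $\lambda=1/(L\sqrt\kappa)\ge1$. Let $\tau$ be the list of draws made before that round. We cut the list short if the run ends, or moves below $M$, at an earlier time. The list determines the exposures $E_j(\tau)$. If the round takes place with this $M$, it also determines $A$ and $\Pi$.

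Earlier rounds have no larger $\kappa$, so Lemma~\ref{lem:draw} applies to every draw in $\tau$. Applying it to one draw after another gives, for $z,z'$ that differ only at $j$,
\[
\sum_\tau \Pr(\tau\mid z)^{1+\lambda}\Pr(\tau\mid z')^{-\lambda}\,e^{-60\lambda^2E_j(\tau)}\le1 .
\]
The map $(x,y)\mapsto x^{1+\lambda}y^{-\lambda}$ is jointly convex, and the coordinates of $z$ are independent. The same bound therefore holds, in both orders, for the two laws $f_c(\tau)=\Pr(\tau\mid z_1,\dots,z_{j-1},z_j=c)$, $c\in\{0,1\}$.

By Markov's inequality, the event $\log(f_1/f_0)>60\lambda E_j+L/\lambda$ has probability at most $e^{-L}$ under $f_1$. Its probability under $f_0$ is no larger, as $f_0<f_1$ on it. The same holds with the roles exchanged. Let $m_j=\E[z_j\mid\tau,z_1,\dots,z_{j-1}]$. By Bayes' rule, with probability at least $1-2ne^{-L}$,
\[
|m_j-\mu_j|\le60\lambda E_j+L/\lambda\qquad\text{for all }j .
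\]
(If $\mu_j\in\{0,1\}$, then $m_j=\mu_j$.) For $j\in A$, the right side is at most $(60+L^2)\sqrt\kappa$.

Given $\tau$, the $z_j-m_j$ are martingale differences bounded by one, and $\Pi$ is fixed. By Azuma's inequality, $\|\Pi(z-m)\|_\infty\le\sqrt{2\kappa L}$ except with probability $2ne^{-L}$. Every $a\in W$ is supported on $A$ and satisfies $a=\Pi a$, so
\[
|\langle a,z-\mu\rangle|\le\|a\|_1\big(\sqrt{2\kappa L}+(60+L^2)\sqrt\kappa\big)\le\varepsilon\|a\|_1 .
\]
A union bound over the $n+1$ runs, at most $n$ rounds and at most $L$ values of $M$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $n\ge bL^6$, since otherwise the bound is trivial. We work on the event of Lemma~\ref{lem:dev} and consider only runs with $\rho\ge\rho^*$. Define the \emph{cost} of labeling $j$ positive to be $\rho-\mu_j$, and the cost of labeling it negative to be $\mu_j$. Costs are nonnegative. A truly positive point costs at least $\rho-\rho^*$ under either label. Moreover,
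\begin{equation}\label{eq:cost}
\Gamma(a;\mu)=-\sum_j|a_j|\,\mathrm{cost}_j(\sign\, a_j)\le0 .
\end{equation}

\paragraph{Step 1.}
Fix a round. Let $a_j$ and $w_j$ be the means of $\sigma\Pi_{ij}$ and $\Pi_{ij}^2/\kappa$ under a draw. Then $a=\frac12\E_g\,u(p)$, $\|a\|_\infty\le\kappa$ and $\sum_jw_j\le1$. We also have
\[
|\langle u(p),g\rangle|\le\|\Pi g\|_\infty,\qquad
\E\|\Pi g\|_\infty\le\sqrt{2\kappa\log(2n)}\le\varepsilon,\qquad 0\le H(p)/\beta\le\varepsilon .
\]
The uniform vector has $u=0$ and maximal entropy. Comparing the maximizer with it gives $\Gamma(u(p);\mu)\ge-13\varepsilon-\|\Pi g\|_\infty$. By concavity and homogeneity,
\begin{equation}\label{eq:sound}
\Gamma(a;\mu)\ge-7\varepsilon .
\end{equation}

Suppose in addition that $\rho-\rho^*\le1/n$. Let $a^*\in W$ be the vector $(\omega_j\alpha^*\cdot\varphi_j)_j$, normalized in $\ell_1$. Then $\Gamma(a^*;\mu)\ge-1/n\ge-\varepsilon$. Compare the maximizer with the vector that puts mass $|a^*_j|$ on $(j,\sign\,a^*_j)$. This gives
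\[
\Gamma(u(p);\mu)+12\varepsilon\|u(p)\|_1\ge8\varepsilon-2\|\Pi g\|_\infty .
\]
The left side is concave in $u(p)$. Averaging over $g$ and using \eqref{eq:cost}, we obtain $12\varepsilon\|2a\|_1\ge6\varepsilon$, that is,
\begin{equation}\label{eq:compl}
\|a\|_1\ge1/4 .
\end{equation}

\paragraph{Step 2.}
Given $z$ and the past, the draws of a round are i.i.d. Both $\sigma\Pi_{ij}$ and $\Pi_{ij}^2/\kappa$ are bounded by $\kappa$ and have second moment at most $\kappa w_j$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$,
\[
\max\big(|\hat a_j-a_j|,\,|\hat w_j-w_j|\big)\le(\sqrt{w_jt}+t)/32
\]
for all runs, rounds, levels and points. This has two consequences.
\begin{enumerate}
\item[(i)] If $|a_j|\ge2t$ and $w_j\le64t$, then $j\in S$.
\item[(ii)] If $j\in S$, then $w_j\le81t$. Hence $|a_j|\ge t/2$ and $\sign\,\hat a_j=\sign\,a_j$.
\end{enumerate}

\paragraph{Step 3.}
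We show that the run of the smallest candidate $\rho\ge\rho^*$ succeeds. Let $t_{\min}$ be the last level of a round. The points with $|a_j|<2t_{\min}$ contribute at most $1/16$ to $\|a\|_1$, and so do the points with $w_j>16|a_j|$. By \eqref{eq:compl}, the others contribute at least $1/8$.

Each of the others has $2t\le|a_j|\le4t$ for one of the at most $L$ levels. Some level therefore has at least $1/(32Lt)$ such points, and they satisfy $w_j\le64t$. By (i) they lie in $S$, so no round fails. It follows that $\hat\rho\ge\rho^*$.

\paragraph{Step 4.}
Consider the run of $\hat\rho$. By (ii), \eqref{eq:cost} and \eqref{eq:sound}, the labels given in one round cost at most $14\varepsilon/t\le448L\varepsilon|S|$ in total. Since $\varepsilon M=O(L^2\sqrt{bM})$, the whole run costs $O(L^3\sqrt{bn})$. At most $M\le48\varepsilon M=O(L^2\sqrt{bn})$ points are left open.

At least $n/4$ pooled points are truly positive, except with probability $e^{-n/8}\le\delta/4$. Hence $(\hat\rho-\rho^*)n/4=O(L^3\sqrt{bn})$. The error bound follows from $|\hat\pi-\pi|\le4(\hat\rho-\rho^*)$.

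Finally, there are polynomially many draws. The objective in \eqref{eq:prog} is $(1/\beta)$-strongly concave in $\ell_1$ on a rational polytope. The ellipsoid method therefore produces each draw, to any inverse polynomial accuracy in total variation, in polynomial time. We choose the accuracy so that the law of the output changes by at most $\delta/4$. \qed

\subsection{Proof of Lemma~\ref{lem:prg}}

\paragraph{Step 1.}
We turn a pair $(w,y)\in\F^{\ell^2}\times\F$ into a record, using $t$ but not $s$. Choose $T$ uniformly from $\cT$. Choose $(a_l)_{l\le r}$ and $c\in\F^r$ uniformly subject to
\[
\sum_lT_lG_la_l=w,\qquad T\cdot(c-t)=y+\frac{q-1}2 .
\]
Both linear maps are onto, because $\wt(T)\ge\ell$. A uniform pair therefore gives a uniform record.

Now let $w$ be uniform and $y=w\cdot s+e$, and put $e'=e+(q-1)/2$. Given $T$ and $e$, the record is uniform on $\{T\cdot v=e'\}$. Its density is
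\[
q\,1[T\cdot v=e']=\sum_{\vartheta\in\F}\chi(-\vartheta e')\,\chi(\vartheta T\cdot v).
\]
The set $\cT$ is invariant under multiplication by nonzero scalars. The average of this density over $T$ is thus $1+h\sum_{\vartheta\ne0}\chi(-\vartheta e')$, which equals $1-h$ whenever $e'\ne0$. The event $e'=0$ has probability $\exp(-\Omega(k^2))=n^{-\omega(1)}$.

For the $i$-th input of $\cA$, keep such a record with probability $\lambda_i$, and otherwise use a uniform one. This gives density $1-\lambda_ih$ in the LWE case, and density $1$ in the uniform case.

\paragraph{Step 2.}
Partition $\F^{\ell^2}$ into $q$ parallel affine hyperplanes on each of which $f\cdot s$ is constant. On one of them, write $s=s_0+Ks'$, where $K$ is injective and $s'$ is uniform in $\F^k$. Given a pair $(w',y')\in\F^k\times\F$, choose $w$ uniformly subject to $K^\top w=w'$, and put $y=y'+w\cdot s_0$. This maps LWE samples for $s'$ to pairs $(w,w\cdot s+e)$ with $w$ uniform. It maps uniform pairs to uniform pairs.

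Compose this map with Step~1 and with $\cA$. The result is an LWE distinguisher of size $n^{O(1)}=2^{O(\sqrt k\log k)}$, whose internal randomness can be fixed by averaging. By Assumption~\ref{as:lwe}, the inner expectation in the lemma has average at most $n^{-\omega(1)}$ in absolute value over each hyperplane. Multiply by the constant value of $\chi(f\cdot s)$ and average over the hyperplanes. \qed

\subsection{Proof of Lemma~\ref{lem:ind}}

\paragraph{Step 1.}
The groups of the sample points have the same law in both ensembles, and we condition on them. Since $n/B\ge n^\zeta$, with probability $1-o(1)$ every group contains at most $2n/B$ unlabeled points. The data of different groups are now independent.

Switch the groups from ensemble $0$ to ensemble $1$ one at a time, and hard-wire the data of the other groups into the circuit. It suffices to show that a polynomial-size circuit $\cA$, acting on the records of one group, has advantage $o(1/B)$.

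\paragraph{Step 2.}
Fix the keys and the ordering $p_1,\dots,p_D$ in that group. Write $h_j,\psi_j$ for the functions defined by key $j$. By \eqref{eq:four}, an unlabeled record in position $j$ has density
\[
R_j+p_j\psi_j,\qquad R_j=1-\lambda_jh_j,\qquad 1-\lambda_j=p_j(1+|\cT|)=p_j(q^r-V).
\]
By \eqref{eq:par}, $1-\lambda_j\in[1/8,1/2]$. So $R_j$ is a density, and $R_j\ge1/8$.

There are $m'\le2Dn/B$ unlabeled records. Expand the joint density of all records as $\sum_SF_S$, where $S$ ranges over sets of unlabeled records. The term $F_S$ has a factor $p_j\psi_j$ for each record in $S$, a factor $R_j$ for each other unlabeled record, and a factor $1-h_j$ for each positive record.

Under the density $F_\emptyset$, the ratios $p_j\psi_j/R_j$ of the unlabeled records are independent and centered. Their variances are at most $8p_j^2V\le2Vq^{-2r}$, and their products over different sets $S$ are orthogonal. By \eqref{eq:par} and the choice of $r$,
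\[
\xi:=2m'Vq^{-2r}\le4D\,n^{-5\zeta/8}\le n^{-\zeta/2}.
\]
Since $D\ge4/\zeta$ and $B\le n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\E\Big|\sum_{|S|>D}F_S\Big|\le\Big(\sum_{d>D}\xi^d\Big)^{1/2}\le2n^{-\zeta(D+1)/4}=o(1/B).
\end{equation}

\paragraph{Step 3.}
Fix $S$ with $|S|\le D$, and let $S_j$ be the set of its records in position $j$. Consider $\E[\cA F_S]$, with uniform records and uniform keys. For $j=1,\dots,D$ in turn, we replace all factors $R_j$ and $1-h_j$ by $1$.

To bound the change at position $j$, fix the records in $S$, the other keys, and the part $t$ of key $j$. The records outside $S$ in other positions are weighted by a probability density that does not involve key $j$, so they may be fixed as well. The factors $\psi_{j'}$ with $j'\ne j$ are now constants of absolute value at most $V$. The product of $\psi_j$ over $S_j$ is a sum of $V^{|S_j|}$ functions $\chi(f\cdot s)$ of the secret, with coefficients of modulus one. By Lemma~\ref{lem:prg}, the replacement changes the expectation by at most $V^Dn^{-\omega(1)}$.

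There are at most $(m'+1)^D=n^{O(1)}$ sets $S$ with $|S|\le D$. Together with \eqref{eq:tail}, the acceptance probability of $\cA$, given the ordering, is
\begin{equation}\label{eq:poly}
\sum_{|S|\le D}I(S)\prod_{j=1}^Dp_j^{|S_j|}+o(1/B),\qquad
I(S)=\E\Big[\cA\prod_{j=1}^D\prod_{x\in S_j}\psi_j(x)\Big].
\end{equation}
In $I(S)$, all records and keys are independent and uniform. Thus $I(S)$ depends neither on the ensemble nor on the ordering.

\paragraph{Step 4.}
For a fixed record, $\psi_j(x)$ averages to zero over the part $t$ of key $j$. Hence $I(S)=0$ whenever some $|S_j|$ equals one.

For any other $S$, let $d_1,\dots,d_c\ge2$ be the nonzero values of $|S_j|$. Over the random ordering, the average of $\prod_jp_j^{|S_j|}$ is a fixed multiple of
\[
\sum_{j_1,\dots,j_c\ \text{distinct}}(u^\iota_{j_1})^{d_1}\cdots(u^\iota_{j_c})^{d_c}.
\]
By inclusion--exclusion over coinciding indices, this is a polynomial in the power sums of $u^\iota$. The orders that occur are sums of nonempty subfamilies of $d_1,\dots,d_c$, so they lie between $2$ and $D$. By \eqref{eq:mom}, the sum in \eqref{eq:poly} has the same average in both ensembles. The advantage is therefore $o(1/B)$. \qed

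\subsection{Proof of Theorem~\ref{thm:lower}}

Compute the features, run the estimator, and report the ensemble whose prior is closer to $\tilde\pi$. By Lemma~\ref{lem:ind}, this test errs with probability at least $1/2-o(1)$ in one of the two ensembles. Hence it does so on some instance of that ensemble, and every such instance is separable. When the test errs, $|\tilde\pi-\pi|\ge(\pi_1-\pi_0)/2$. By \eqref{eq:gap}, this exceeds $n^{-\zeta}\sqrt{b/n}$ for large $n$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take the ensembles built for $2n$ samples and the parameter $\zeta/2$. Their margin is given by \eqref{eq:margin}. Their gap is $\pi_1-\pi_0=n^{-\zeta/4-o(1)}\sqrt{b/n}$, so both $\epsilon$ and $n^{-1/2}$ are $o(\pi_1-\pi_0)$. We use a successful learner to distinguish them, stopping the learner and its classifier if they exceed their time bounds.

In case (a), give the learner the first half of each sample and the value $\pi_0$. In case (b), put $\beta=\eta(1-\pi_0)$ and generate each example from the following measures on points with label $+1$ and $-1$:
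\begin{align*}
+1:&\quad\big[(1-\eta)(1-\beta)-\eta^2\pi_0\big]P+\eta^2U,\\
-1:&\quad\big[\eta(1-\beta)-\eta(1-\eta)\pi_0\big]P+\eta(1-\eta)U .
\end{align*}
The four coefficients are nonnegative and sum to one, so each example uses one point from the first halves. In ensemble $0$, the two measures equal $(1-\eta)(1-\beta)P+\eta\beta N$ and $\eta(1-\beta)P+(1-\eta)\beta N$. This is label noise of rate $\eta$ on the marginal $(1-\beta)P+\beta N$.

Let $Y$ be the set that the learner classifies as positive. In ensemble $0$, with probability at least $2/3$, we have in either case $P(Y)\ge1-2\epsilon$ and $(1-\pi_0)N(Y)\le\epsilon/\eta$. For large $n$ it follows that
\[
\pi_1P(Y)-U(Y)=(\pi_1-\pi_0)P(Y)-(1-\pi_0)N(Y)\ge(\pi_1-\pi_0)/2 .
\]
In ensemble $1$ we have $U\ge\pi_1P$, so the left side is at most zero for every $Y$. The second halves of the samples estimate it with variance $O(1/n)$. Thresholding the estimate at $(\pi_1-\pi_0)/4$ distinguishes the ensembles with advantage $2/3-o(1)$. This contradicts Lemma~\ref{lem:ind}. \qed

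\end{document}
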